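# Tolerantly Testing Sparse $GF(2)$ Polynomials Is NP-Hard under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Lee, Matulef, Servedio and Wan showed that $s$-sparse $GF(2)$ polynomials can be tested in polynomial time. We show that this result cannot be extended to tolerate any constant amount of noise unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For an absolute constant $c>0$, it is NP-hard under randomized reductions to decide whether $f$ is $s^{-c}$-close to an $s$-sparse polynomial or $(1/2-s^{-c})$-far from all of them. Distance is measured under the uniform distribution, and $f$ is given as an explicit list of at most $3s$ monomials.

We also study how much noise an efficient tester with distance parameter $\epsilon$ can tolerate when $f$ is promised to be $3s$-sparse. Tolerance $\Omega(\epsilon/s)$ is achievable, while tolerance $\epsilon/s^{1/12}$ is NP-hard under randomized reductions. Tolerance $\epsilon/s^{1-\gamma}$, for any constant $\gamma\in(0,1)$, would give natural proofs against circuits of linear size and logarithmic depth.

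## 1 Introduction

**Background and motivation.** Every Boolean function is a sum over $GF(2)$ of a unique set of monomials, and it is *$s$-sparse* if this set has size at most $s$. Diakonikolas et al. [DLM+07] tested $s$-sparsity with $\mathrm{poly}(s,1/\epsilon)$ queries, using an exhaustive search that takes exponential time. Diakonikolas, Lee, Matulef, Servedio and Wan [DLM+08] replaced the search by an implicit run of the exact learner of Schapire and Sellie [SS96], which reduced the time to $n\cdot\mathrm{poly}(s,1/\epsilon)$. The query complexity of efficient testers has since been lowered considerably [Bsh19, Bsh22, BH26], and $\Omega(s\log s)$ queries are known to be necessary [BBM12, Sağ18].

These testers are only required to accept functions that are exactly sparse. The tester of [DLM+08], for example, relies on queries in which whole groups of variables are set to zero, and such points may form a tiny fraction of the cube. This paper asks whether efficiency can survive noise.

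Let $\mathrm{dist}_s(f)$ be the distance, under the uniform distribution, from $f$ to the nearest $s$-sparse polynomial. Following Parnas, Ron and Rubinfeld [PRR06], a *$(\delta,\epsilon)$-tolerant tester* accepts if $\mathrm{dist}_s(f)\le\delta$ and rejects if $\mathrm{dist}_s(f)>\epsilon$, in each case with probability at least $2/3$. Exhaustive search does this with $O(sn/(\epsilon-\delta)^2)$ random queries, so the issue is running time.

The closest hardness results that we know of let the reduction choose the distribution on inputs. This is the case for fitting parities and low-degree polynomials to noisy data [Hås01, GKS10, BGGS15], for testing decision trees [KST23], and for tolerantly testing juntas [BKST23]. It is also the case for the fine-grained lower bound of Ferreira Pinto, Palit and Raskhodnikova [FPR26] on tolerantly testing halfspaces; their paper surveys the known gaps between time and queries. We know of no earlier hardness result for testing sparse polynomials, tolerantly or otherwise, with queries under the uniform distribution.

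**Our results: the limits of efficient tolerance.** Our main theorem gives hardness even when the two distances are nearly as far apart as they can be.

**Theorem 1.** *The following problem is NP-hard under randomized polynomial-time reductions. The input is a sufficiently large integer $s$ and an explicit polynomial $f$ with at most $3s$ monomials and at most $s$ variables. The task is to distinguish*
$$\mathrm{dist}_s(f)\le s^{-1/200}\qquad\text{from}\qquad \mathrm{dist}_s(f)>\tfrac12-s^{-1/200}.$$

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no $\mathrm{poly}(n,s)$-time $(\delta,\epsilon)$-tolerant tester for any constants $0<\delta<\epsilon<1/2$. Under the randomized Exponential Time Hypothesis [IPZ01], even time $\mathrm{poly}(n)\cdot 2^{s^{o(1)}}$ is impossible.

The error of a hypothesis can be estimated by sampling, so the theorem also limits proper learning with membership queries. At adversarial noise rate $s^{-1/200}$, it is equally hard to find an $s$-sparse hypothesis with error at most $1/2-2s^{-1/200}$.

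When $\epsilon$ may be polynomially small, we obtain a larger ratio, and the algorithm may be given the whole truth table.

**Theorem 2.** *Given $s$, a number $\epsilon\ge 1/(6s)$, and a truth table $f$ of length at most $3s$, it is NP-hard under randomized polynomial-time reductions to distinguish $\mathrm{dist}_s(f)\le\epsilon/s^{1/12}$ from $\mathrm{dist}_s(f)>\epsilon$.*

The hard functions in both theorems are themselves $3s$-sparse. For such functions a ratio of $O(s)$ is achievable.

**Theorem 3.** *Suppose that $f:\{0,1\}^n\to\{0,1\}$ is promised to be $S$-sparse. There is an $(\epsilon/(9S),\epsilon)$-tolerant tester for $s$-sparsity that makes $\mathrm{poly}(S,1/\epsilon)$ queries and runs in time $n\cdot\mathrm{poly}(S,1/\epsilon)$.*

Any improvement in the exponent would give a natural proof in the sense of Razborov and Rudich [RR97], with a randomized algorithm as the test.

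**Theorem 4.** *Fix $\gamma\in(0,1)$. Suppose that there is a $\mathrm{poly}(n,s,1/\epsilon)$-time $(\epsilon/s^{1-\gamma},\epsilon)$-tolerant tester for $s$-sparsity, even one that works only on $3s$-sparse inputs. Then there is a randomized $2^{O(n)}$-time algorithm on $n$-variable truth tables with the following properties.*

1. *For every $C$ and all large $n$, it accepts with probability at least $2/3$ every function that has a fan-in-two circuit of size $Cn$ and depth $C\log n$.*
2. *All but an $o(1)$ fraction of functions are rejected with probability at least $2/3$.*

So the exponent in Theorem 3 is optimal if, for every $k$, circuits of linear size and logarithmic depth compute pseudorandom functions secure against time $2^{kn}$. This assumption is far stronger than $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Candidates of linear size with exponential security were proposed by Boneh et al. [BIP+18].

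**Techniques.** The map from a truth table to its table of coefficients is an involution. Changing $d$ values of $f$ therefore adds a $d$-sparse polynomial to the coefficient table of $f$. Making $f$ sparser by a few changes is the same as finding a sparse polynomial that correlates with this table.

The difficulty is that an approximator in the NO case may make polynomially more changes than the intended approximator in the YES case. In particular, it has enough monomials to store the whole instance from which we reduce, so a plain counting argument fails.

Our main technical result, Theorem 5, shows that the extra monomials are almost useless. We blow up a Max-Cut instance to an $L\times L$ matrix by coloring rows and columns at random. Polynomials with $2L$ monomials essentially attain the value of the best cut, and polynomials with almost $L^{3/2}$ monomials do essentially no better. The proof splits the rows into groups of size about $\sqrt L$ and applies two union bounds in succession. It is in the spirit of the square-root lower bounds for simultaneous messages in [PRS97, BGKL03]. We turn the resulting weighted instance into a truth table by using biased random bits. Random filling of unconstrained entries is a familiar device; see, e.g., [Hir22].

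This gives a polynomial ratio between two small distances. To push the larger distance to almost $1/2$, we add many copies of the function on disjoint variables, each multiplied by its own long conjunction. On a random input so few copies are switched on that the approximator is unlikely to have any monomial joining two of them. Its errors on these copies are then independent.

**Organization.** Section 2 gives background, and Section 3 states Theorem 5. Section 4 presents the reduction and sketches its correctness. Section 5 discusses Theorems 3 and 4. Theorem 5 is proved in Appendix A, completeness and soundness in Appendices B and C, and Theorems 3 and 4 in Appendices D and E.

## 2 Preliminaries and Background

**$GF(2)$ polynomials.** We identify both points of $\{0,1\}^n$ and monomials with subsets of $[n]$. The *coefficient table* $f^*$ of $f$ is determined by either of the identities
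$$f(x)=\sum_{M\subseteq x}f^*(M),\qquad f^*(M)=\sum_{x\subseteq M}f(x)$$
over $GF(2)$. Thus $f\mapsto f^*$ is linear and $f^{**}=f$. We write $\mathrm{sp}(f)$ for the number of monomials of $f$, which is the number of ones of $f^*$. Fixing variables never increases $\mathrm{sp}(f)$.

*Notation:* We write $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$ and $\mathrm{cor}(f,g)=1-2\,\mathrm{dist}(f,g)$. Expectations over finite sets are uniform, and logarithms are base 2.

**Fact 1 (duality).** *Let $F=f^*$ and $N=2^n$. The map $h\mapsto P=(f+h)^*$ is a bijection on functions of $n$ variables, and*
$$\mathrm{dist}(f,h)=\frac{\mathrm{sp}(P)}{N},\qquad \mathrm{sp}(h)=\frac N2\bigl(1-\mathrm{cor}(F,P)\bigr).$$

Indeed, $P^*=f+h$ and $h^*=F+P$.

**Counting and concentration.** For $n\ge2$ and real $d\ge0$, there are at most $(2^n+1)^{d}\le e^{nd}$ polynomials in $n$ variables with at most $d$ monomials. We use Hoeffding's inequality in the following form: an average of $q$ independent $[-1,1]$-valued random variables exceeds its mean by $z$ or more with probability at most $e^{-qz^2/2}$.

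### 2.1 Background on Max-Cut

It is NP-hard to decide whether a graph has a cut with at least $k$ edges [GJS76]. Let $m$ bound both the number of vertices and the number of edges, and let $1\le k\le m$. We may assume that $m$ is sufficiently large.

As in [AN06], we express the problem as a bilinear maximization. Let $B\in\{-1,0,1\}^{m\times m}$ be the signed edge–vertex incidence matrix, padded with zeros. Each edge gives a row with a $+1$ and a $-1$ at its endpoints. Then
$$\mathrm{opt}\stackrel{\rm def}{=}\max_{a,b\in\{\pm1\}^m}\mathbb E_{i,j}[B_{ij}a_ib_j]=\max_{b\in\{\pm1\}^m}\mathbb E_i\bigl|\mathbb E_j[B_{ij}b_j]\bigr|=\frac{2\cdot\mathrm{maxcut}}{m^2}.\tag{1}$$
Put $\theta=2k/m^2$ and $\eta=1/(10m^2)$. A YES instance has $\mathrm{opt}\ge\theta$, and a NO instance has $\mathrm{opt}\le\theta-20\eta$.

## 3 On random blow-ups which sparse polynomials cannot exploit

This section states the theorem on which the soundness of the reduction rests. Its proof is in Appendix A.

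Let $\ell$ be the least multiple of 4 for which $Q\stackrel{\rm def}{=}2^\ell$ is at least $m^{1000}$. Let $\mathcal A\subseteq\{0,1\}^\ell$ be the set of strings of weight $\ell/2$, and let $L=|\mathcal A|\ge Q/(\ell+1)$. Set
$$w=\frac{\eta^2\sqrt Q}{16m\ell^2},\qquad T=\eta wL.$$

Call $(u,v)\in\{0,1\}^\ell\times\{0,1\}^\ell$ a *low pair* if $|u|<\ell/2$ and $|v|<\ell/2$. Let $\Lambda\le Q^2/4$ be the number of low pairs.

**Definition 1.** *Given colorings $\pi,\sigma:\mathcal A\to[m]$, define*
$$\Phi(u,v)=\begin{cases}1&\text{if $(u,v)$ is a low pair,}\\ B_{\pi(u),\sigma(v)}/L^2&\text{if }u,v\in\mathcal A,\\ 0&\text{otherwise.}\end{cases}$$
*The* score *of a polynomial $P$ in $2\ell$ variables is $\mathrm{score}(P)=\sum_{u,v}\Phi(u,v)(-1)^{P(u,v)}$.*

Informally, the low pairs force a polynomial of high score to use only monomials that belong to a single row or a single column of $\mathcal A\times\mathcal A$. One monomial per row and column suffices to encode a cut (part 1 below). Almost $\sqrt L$ monomials per row and column give essentially nothing more (part 2).

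**Theorem 5.** *Let $\pi,\sigma:\mathcal A\to[m]$ be independent uniformly random maps. With probability $1-o(1)$, all of the following hold:*

1. *Some $2L$-sparse $P$ has $\mathrm{score}(P)\ge\Lambda+\mathrm{opt}-\eta$.*
2. *Every $T$-sparse $P$ has $\mathrm{score}(P)\le\Lambda+\mathrm{opt}+4\eta$.*
3. *Every $P$ has $\mathrm{score}(P)\le\Lambda+1$.*

## 4 The reduction Cut-To-Poly

The reduction is given in Figure 1. Steps 1–3 produce the instance $(f_0,s_0)$ used for Theorem 2. Step 4 amplifies it to the instance $(f,s)$ used for Theorem 1.

---

Reduction **Cut-To-Poly**

**Input:** A Max-Cut instance, with the parameters of Sections 2.1 and 3.

1. Choose $\pi,\sigma$ at random and form $\Phi$. Set $\rho=\eta/Q^2$ and $\kappa=(\Lambda+\theta)/Q^2$. Let $n_0$ be the least positive integer for which $N=2^{n_0}$ satisfies $N\ge4n_0(T+1)/\rho^2$.
2. Write points of $\{0,1\}^{n_0}$ as $(u,v,z)$ with $u,v\in\{0,1\}^\ell$. Choose bits $F(u,v,z)$ independently so that $\mathbb E[(-1)^{F(u,v,z)}]=\Phi(u,v)$.
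3. Set $f_0=F^*$ and $s_0=\lfloor N(1-\kappa+2\rho)/2\rfloor$. Set $\delta_0=2L/N$ and $\epsilon_0=\eta T/N$.
4. Set $\lambda=Q^{-30}$, $t=\lceil4Q^{1/4}/(\lambda\epsilon_0)\rceil$ and $s=ts_0$. Using disjoint variables $x^{(i)}\in\{0,1\}^{n_0}$ and $y^{(i)}\in\{0,1\}^{30\ell}$, output $s$ and
$$f=\sum_{i=1}^t\mathrm{AND}(y^{(i)})\,f_0(x^{(i)}).$$

---

**Fig. 1.** The reduction **Cut-To-Poly**.

### 4.1 Size and running time of Cut-To-Poly

Since $m\le Q^{1/1000}$ and $m$ is large,
$$\frac{\epsilon_0}{\delta_0}=\frac{\eta^4\sqrt Q}{32m\ell^2}\ge Q^{0.49}.\tag{2}$$
In particular $T\ge2L$ and $\epsilon_0\ge1/N$.

The integer $11\ell/2$ satisfies the condition on $n_0$ in Step 1, and $\kappa\le1/4+1/Q^2$. These facts give
$$Q^4\le N\le Q^{11/2},\qquad \frac N3\le s_0\le N,\qquad \lambda t\le\frac{5Q^{1/4}}{\epsilon_0}\le Q^6,\qquad Q^{30}\le s\le Q^{42}.\tag{3}$$

Hence $f$ has at most $tN\le3s$ monomials and $t(n_0+30\ell)\le s$ variables. The reduction takes time $\mathrm{poly}(Q)=\mathrm{poly}(m)$. Its random choices can be made with fair coins up to negligible statistical error.

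### 4.2 Sketch of completeness

A large cut gives a $2L$-sparse polynomial of high score, which correlates well with $F$. By duality, changing $2L$ values makes $f_0$ an $s_0$-sparse polynomial. In Step 4 these changes matter only in copies whose conjunction is satisfied. Appendix B proves the following.

**Theorem 6.** *On a YES instance, with probability $1-o(1)$ we have $\mathrm{dist}_{s_0}(f_0)\le\delta_0$ and $\mathrm{dist}_s(f)\le s^{-1/200}$.*

### 4.3 Sketch of soundness

In a NO instance, Theorem 5 and duality give a linear trade-off: each monomial saved in approximating $f_0$ costs a fixed amount of error. An $s$-sparse approximator for $f$ has only about $s_0$ monomials per copy on average. Its average error per copy is therefore $\Omega(\epsilon_0)$. Many more than $1/\epsilon_0$ copies are switched on, and their errors accumulate. Appendix C proves the following.

**Theorem 7.** *On a NO instance, with probability $1-o(1)$ we have $\mathrm{dist}_{s_0}(f_0)\ge\epsilon_0$ and $\mathrm{dist}_s(f)>1/2-s^{-1/200}$.*

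Theorem 1 follows at once from Theorems 6 and 7. For Theorem 2, use $(f_0,s_0)$ with $\epsilon=\epsilon_0/2\ge1/(6s_0)$. By (2) and (3), $\epsilon/\delta_0\ge Q^{0.49}/2\ge Q^{11/24}\ge s_0^{1/12}$.

## 5 How much noise can be tolerated

The tester of Theorem 3 first learns $f$ implicitly with the algorithm of [DLM+08]. It then runs the procedure in Figure 2 on the hypothesis. For a set $\mathcal D$ of monomials, let $\nu(\mathcal D)$ be the fraction of inputs that satisfy at least one member of $\mathcal D$.

---

Algorithm **Prune**$(h,\delta)$

**Input:** A polynomial $h$ with monomial set $\mathcal H$, where $|\mathcal H|\le S$, and a number $\delta>0$.

1. Draw $q=O(S/\delta^2)$ uniform assignments to the variables of $h$. Let $\widetilde\nu$ be the empirical version of $\nu$.
2. Find $\mathcal D\subseteq\mathcal H$ maximizing $3\delta|\mathcal D|-\widetilde\nu(\mathcal D)$.
3. Return the sum $r$ of the monomials in $\mathcal H\setminus\mathcal D$.

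---

**Fig. 2.** The subroutine **Prune**.

**Prune** only deletes monomials, yet it competes with every polynomial near $h$, including those that use new monomials. The reason is an inequality of Karpinski and Luby [KL93], applied to the inputs that satisfy no deleted monomial.

**Lemma 1.** ***Prune*** *runs in time polynomial in $S$, $1/\delta$ and the size of $h$. With probability at least $99/100$, its output satisfies $\mathrm{dist}(r,h)\le4S\delta$, and $\mathrm{sp}(r)\le\mathrm{sp}(p)$ for every $p$ with $\mathrm{dist}(p,h)\le\delta$. Here $p$ may use variables that do not occur in $h$.*

Theorem 4 again uses duality. A better tester, run on $F^*$, would detect weak correlation between a truth table $F$ and a sparse polynomial. Valiant's depth reduction [Val77] supplies such a correlation for every circuit of linear size and logarithmic depth.

## 6 Conclusion and future directions

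Sparse $GF(2)$ polynomials can be tested in polynomial time, but testing them with constant tolerance is NP-hard under randomized reductions. Three questions remain open in this work.

First, can the exponent $1/12$ in Theorem 2 be raised toward 1? We reach exponents near 1 only under the strong assumption discussed after Theorem 4. Second, does tolerance $\Omega(\epsilon/s)$ remain achievable without the promise in Theorem 3? Third, our reduction uses the same sparsity bound in the YES and NO cases. It would be interesting to know whether the problem stays hard when NO instances must be far from all $Cs$-sparse polynomials, for a large constant $C$.

## A Proof of Theorem 5

Section A.1 treats sums of sparse row polynomials and sparse column polynomials. Section A.2 reduces the theorem to that case. For $Z:\mathcal A\times\mathcal A\to GF(2)$, write
$$\mathrm{val}(Z)=\mathbb E_{u,v\in\mathcal A}\bigl[B_{\pi(u),\sigma(v)}(-1)^{Z(u,v)}\bigr].$$

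### A.1 Sparse rows and sparse columns

Fix a partition of $\mathcal A$ into *groups* with sizes between $\sqrt Q$ and $2\sqrt Q$. There are at most $Q$ groups. All polynomials in this subsection have $\ell$ variables.

**Lemma 2.** *With probability $1-o(1)$ over $\pi$, every group $\Gamma$ and all $w$-sparse polynomials $C_1,\dots,C_m$ satisfy*
$$\mathbb E_{u\in\Gamma}\Bigl|\mathbb E_{j\in[m]}\bigl[B_{\pi(u),j}(-1)^{C_j(u)}\bigr]\Bigr|\le\mathrm{opt}+\eta.$$

*Proof.* Fix $\Gamma$ and $C_1,\dots,C_m$. The terms for different $u$ are independent. Each has expectation at most $\mathrm{opt}$, by (1) with $b_j=(-1)^{C_j(u)}$. So the inequality fails with probability at most $e^{-\eta^2\sqrt Q/2}$.

There are at most $e^{\ell wm}\le e^{\eta^2\sqrt Q/4}$ choices of $C_1,\dots,C_m$. The total failure probability is at most $Qe^{-\eta^2\sqrt Q/4}=o(1)$. ∎

The second union bound ranges over the row polynomials of one group. Each column is allowed its best response, so the column polynomials need not be counted.

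**Lemma 3.** *With probability $1-o(1)$ over $\pi$ and $\sigma$, the following holds. If $Z(u,v)=R_u(v)+C_v(u)$, where every $R_u$ and every $C_v$ is $w$-sparse, then $\mathrm{val}(Z)\le\mathrm{opt}+2\eta$.*

*Proof.* Fix $\pi$ satisfying Lemma 2. For a group $\Gamma$ and $w$-sparse polynomials $(R_u)_{u\in\Gamma}$, define
$$V(v,j)=\max_{C:\ \mathrm{sp}(C)\le w}\ \mathbb E_{u\in\Gamma}\bigl[B_{\pi(u),j}(-1)^{R_u(v)+C(u)}\bigr]\in[-1,1].$$
This function does not depend on $\sigma$.

Fix $v$, and let $C^{(j)}$ attain the maximum in $V(v,j)$. By Lemma 2,
$$\mathbb E_j[V(v,j)]=\mathbb E_{u\in\Gamma}\Bigl[(-1)^{R_u(v)}\,\mathbb E_j\bigl[B_{\pi(u),j}(-1)^{C^{(j)}(u)}\bigr]\Bigr]\le\mathrm{opt}+\eta.$$
The colors $\sigma(v)$ are independent and uniform. Hence
$$\mathbb E_{v\in\mathcal A}[V(v,\sigma(v))]\le\mathrm{opt}+2\eta\tag{4}$$
except with probability $e^{-\eta^2L/2}$.

Since $Q\le2\ell L$, the number of families $(R_u)_{u\in\Gamma}$ is at most
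$$e^{2\ell w\sqrt Q}=e^{\eta^2Q/(8m\ell)}\le e^{\eta^2L/4}.$$
So (4) holds for all groups and all families, except with probability $Qe^{-\eta^2L/4}=o(1)$.

Now let $Z$ be as in the statement. The average of $B_{\pi(u),\sigma(v)}(-1)^{Z(u,v)}$ over $\Gamma\times\mathcal A$ is at most the left side of (4). Averaging over the groups, weighted by size, proves the lemma. ∎

### A.2 Proof of Theorem 5

By Definition 1,
$$\mathrm{score}(P)=\Lambda-2\cdot\#\{\text{low pairs at which }P=1\}+\mathrm{val}(P|_{\mathcal A\times\mathcal A}).\tag{5}$$
Part 3 follows because $|\mathrm{val}|\le1$.

For part 1, let $a_i=(-1)^{\alpha_i}$ and $b_j=(-1)^{\beta_j}$ attain $\mathrm{opt}$, and put
$$P(u,v)=\sum_{M\in\mathcal A}\alpha_{\pi(M)}\prod_{i\in M}u_i+\sum_{M\in\mathcal A}\beta_{\sigma(M)}\prod_{i\in M}v_i.$$
This polynomial is $2L$-sparse and vanishes on low pairs. On $\mathcal A\times\mathcal A$ it equals $\alpha_{\pi(u)}+\beta_{\sigma(v)}$.

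Except with probability $4me^{-\eta^2L/(8m^2)}=o(1)$, every color has frequency within $\eta/(2m)$ of $1/m$ under both colorings. The distribution of $(\pi(u),\sigma(v))$ is then within $\eta$ of uniform in $\ell_1$ norm. Thus the last term of (5) is at least $\mathrm{opt}-\eta$.

For part 2, assume the conclusion of Lemma 3 and let $P$ be $T$-sparse. If $P=1$ at some low pair, then (5) gives $\mathrm{score}(P)\le\Lambda-1$, and we are done. So suppose that $P$ vanishes on all low pairs. They form a downward closed set, so $P^*$ vanishes on them too.

Write monomials as pairs $(M_1,M_2)$ of subsets of $[\ell]$. No monomial of $P$ is a low pair. Hence a monomial of $P$ that is satisfied by $(u,v)\in\mathcal A\times\mathcal A$ has $M_1=u$ or $M_2=v$.

Let $R_u$ be the sum of the monomials $M_2$ for which $(u,M_2)$ occurs in $P$. Let $C_v$ be the sum of the monomials $M_1$ with $|M_1|<\ell/2$ for which $(M_1,v)$ occurs in $P$. On $\mathcal A\times\mathcal A$ we have
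$$P(u,v)=R_u(v)+C_v(u),\qquad \sum_u\mathrm{sp}(R_u)+\sum_v\mathrm{sp}(C_v)\le T=\eta wL.$$

At most $\eta L$ of these polynomials have more than $w$ monomials. Replacing those by zero changes at most an $\eta$ fraction of the entries, and so changes $\mathrm{val}$ by at most $2\eta$. Lemma 3 now bounds the last term of (5) by $\mathrm{opt}+4\eta$. ∎

## B Completeness of the reduction

We first relate scores to correlations with $F$. The same lemma is used for soundness. For a polynomial $P(u,v,z)$, let $P_z$ be the polynomial obtained by fixing $z$.

**Lemma 4.** *Fix $\pi$ and $\sigma$. With probability $1-o(1)$ over $F$, every polynomial $P$ in $n_0$ variables satisfies*
$$\left|\mathrm{cor}(F,P)-\frac{\mathbb E_z[\mathrm{score}(P_z)]}{Q^2}\right|\le\rho\cdot\max\left\{1,\frac{\mathrm{sp}(P)}T\right\}.$$

*Proof.* Fix $P$ with $d$ monomials. The correlation is an average of $N$ independent signs, and its mean is $\mathbb E_z[\mathrm{score}(P_z)]/Q^2$. It deviates from the mean by more than $2\sqrt{n_0(d+1)/N}$ with probability at most $2e^{-2n_0(d+1)}$. A union bound over all $P$ gives failure probability at most
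$$\sum_{d\ge0}e^{n_0d}\cdot2e^{-2n_0(d+1)}=o(1).$$
By the choice of $N$, the allowed deviation is at most $\rho\sqrt{(d+1)/(T+1)}\le\rho\max\{1,d/T\}$. ∎

*Proof.* (Theorem 6) Assume the conclusions of Theorem 5 and Lemma 4. Take $P$ from part 1 of Theorem 5, viewed as a polynomial that does not depend on $z$. Since $\mathrm{sp}(P)\le2L\le T$ and $\mathrm{opt}\ge\theta$,
$$\mathrm{cor}(F,P)\ge\frac{\Lambda+\theta-\eta}{Q^2}-\rho=\kappa-2\rho.$$
Fact 1 gives a polynomial $h_0$ with $\mathrm{dist}(f_0,h_0)\le2L/N=\delta_0$ and $\mathrm{sp}(h_0)\le N(1-\kappa+2\rho)/2$. Sparsity is an integer, so $\mathrm{sp}(h_0)\le s_0$.

The polynomial $h=\sum_i\mathrm{AND}(y^{(i)})h_0(x^{(i)})$ is $s$-sparse. Each conjunction is satisfied with probability $\lambda$. By a union bound, (2) and (3),
$$\mathrm{dist}(f,h)\le\lambda t\delta_0\le5Q^{1/4-0.49}\le Q^{-0.21}\le s^{-1/200}.\qquad∎$$

## C Soundness of the reduction

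Theorem 7 follows from two lemmas. The first is the trade-off between sparsity and error for $f_0$. The second shows that any such trade-off can be amplified. Put $\Delta=\rho N$, which is at least 4.

**Lemma 5.** *On a NO instance, with probability $1-o(1)$, every polynomial $g$ in $n_0$ variables satisfies*
$$\mathrm{dist}(f_0,g)\ge\epsilon_0\cdot\frac{s_0+\Delta-\mathrm{sp}(g)}{\Delta}.\tag{6}$$

**Lemma 6.** *Suppose that (6) holds for every $g$. Define*
$$D=\lceil2\log s\rceil,\qquad H=2s_0^2D,\qquad \xi=t\lambda^2(HD)^2,\qquad \mu=\lambda t\epsilon_0/4.$$
*If $\xi\le1\le\mu$, then every $s$-sparse $h$ satisfies*
$$|\mathrm{cor}(f,h)|\le\frac2s+\xi+\frac8\mu+e^{-\mu}.$$

*Proof.* (Theorem 7) Inequality (6) gives $\mathrm{dist}_{s_0}(f_0)\ge\epsilon_0$. By (3), $(HD)^2=4s_0^4D^4\le Q^{23}$, so $\xi\le Q^{6-30+23}=1/Q$. Also $\mu\ge Q^{1/4}$. Lemma 6 therefore bounds the correlation by $10Q^{-1/4}$, and
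$$\mathrm{dist}_s(f)\ge\tfrac12-5Q^{-1/4}>\tfrac12-Q^{-0.21}\ge\tfrac12-s^{-1/200}.\qquad∎$$

It remains to prove the two lemmas.

*Proof.* (Lemma 5) Assume the conclusions of Theorem 5 and Lemma 4. Let $P=(f_0+g)^*$ and $d=\mathrm{sp}(P)=N\cdot\mathrm{dist}(f_0,g)$.

If $d\le T$, then every $P_z$ is $T$-sparse and has score at most $\Lambda+\mathrm{opt}+4\eta\le\Lambda+\theta-16\eta$. Hence $\mathrm{cor}(F,P)\le\kappa-15\rho$.

If $d>T$, then part 3 of Theorem 5 gives
$$\mathrm{cor}(F,P)\le\kappa+\frac\rho\eta+\frac{\rho d}T\le\kappa-15\rho+\Bigl(16+\frac1\eta\Bigr)\frac{\rho d}T.$$

We have $16\le1/\eta$ and $d/(\eta T)=\mathrm{dist}(f_0,g)/\epsilon_0$. So in both cases
$$\mathrm{cor}(F,P)\le\kappa-15\rho+2\rho\cdot\frac{\mathrm{dist}(f_0,g)}{\epsilon_0}.$$
By Fact 1,
$$\mathrm{sp}(g)\ge\frac N2(1-\kappa+15\rho)-\Delta\frac{\mathrm{dist}(f_0,g)}{\epsilon_0}\ge s_0+\Delta-\Delta\frac{\mathrm{dist}(f_0,g)}{\epsilon_0},$$
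which is (6). ∎

*Proof.* (Lemma 6) We refer to the variables $(x^{(i)},y^{(i)})$ as *block $i$*.

*Simplifying $h$.* Delete all monomials of $h$ of degree more than $D$. This changes $h$ on at most an $s2^{-D}\le1/s$ fraction of inputs, which accounts for the term $2/s$.

Call a block *heavy* if it meets more than $H$ of the remaining monomials. There are at most $sD/H=t/(2s_0)$ heavy blocks. It suffices to bound the absolute correlation after each fixing of the heavy blocks, so fix them arbitrarily.

Up to an additive constant, $f$ is now the sum of its terms for the remaining $t'$ blocks. Since $t'\ge t(1-1/(2s_0))$, we have
$$t'\ge t/2,\qquad t'(s_0+1)\ge s.\tag{7}$$
From now on $h$ denotes the restricted polynomial. It has at most $s$ monomials, each of degree at most $D$, and each block meets at most $H$ of them.

Two distinct blocks are *adjacent* if some monomial of $h$ meets both. They are *near* if they are adjacent or have a common neighbor. A block and its neighbors number at most $HD$, so each block is near at most $(HD)^2$ others.

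*A random restriction.* Draw a uniform assignment to the remaining blocks. Call block $i$ *live* if $\mathrm{AND}(y^{(i)})=1$. Blocks are live independently, each with probability $\lambda$.

Let $f'$ and $h'$ be obtained by leaving $x^{(i)}$ free for all live $i$ and fixing every other variable as drawn. The correlation that we must bound equals $\mathbb E[\mathrm{cor}(f',h')]$.

Let $X_i$ count the monomials of $h$ that contain a variable of $x^{(i)}$ and whose variables outside block $i$ were all drawn as 1. Then $X_i$ depends only on the blocks adjacent to $i$. A monomial that meets $j$ blocks can be counted by at most $j$ of the $X_i$, each with probability at most $2^{1-j}$. Since $j2^{1-j}\le1$,
$$\sum_i\mathbb E[X_i]\le s.\tag{8}$$

Define
$$Y_i=\mathbf 1[i\text{ is live}]\cdot\max\Bigl\{0,\ \epsilon_0\frac{s_0+\Delta-1-X_i}\Delta\Bigr\},\qquad Y=\sum_iY_i.$$
Applying (6) to a constant function nearest to $f_0$ shows that $Y_i\le1/2$.

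*Factoring the correlation.* Except with probability $\xi$, no two live blocks are near. In that case, up to additive constants,
$$f'=\sum_{i\text{ live}}f_0(x^{(i)}),\qquad h'=\sum_{i\text{ live}}h_i(x^{(i)}),\qquad\text{with }\mathrm{sp}(h_i)\le X_i.$$
Both $h_i$ and $h_i+1$ have at most $X_i+1$ monomials. By (6), both are at distance at least $Y_i$ from $f_0$. The blocks are disjoint, so
$$|\mathrm{cor}(f',h')|=\prod_{i\text{ live}}|\mathrm{cor}(f_0,h_i)|\le\prod_i(1-2Y_i)\le e^{-2Y}.\tag{9}$$

*Showing that $Y$ is large.* Whether $i$ is live is independent of $X_i$. By (7), (8) and $\Delta\ge4$,
$$\mathbb E[Y]\ge\frac{\lambda\epsilon_0}\Delta\bigl(t'(s_0+\Delta-1)-s\bigr)\ge\lambda\epsilon_0t'\,\frac{\Delta-2}\Delta\ge\mu.$$

If distinct blocks $i$ and $j$ are not near, then $Y_i$ and $Y_j$ depend on disjoint sets of blocks and are independent. If they are near, then $\mathbb E[Y_iY_j]\le\lambda^2$. Hence $\mathrm{Var}[Y]\le\mathbb E[Y]+\xi\le2\,\mathbb E[Y]$.

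Chebyshev's inequality gives $\Pr[Y<\mathbb E[Y]/2]\le8/\mu$. By (9), we conclude that $|\mathrm{cor}(f',h')|\le e^{-\mu}$ except with probability $\xi+8/\mu$. This proves the lemma. ∎

## D Proof of Theorem 3

When $W$ is the whole cube, the next inequality is due to Karpinski and Luby [KL93]. We include a proof because we need it for downward closed sets.

**Lemma 7.** *Let $W\subseteq\{0,1\}^n$ be downward closed and let $g$ be a polynomial. The number of $x\in W$ that satisfy some monomial of $g$ is at most $\mathrm{sp}(g)\cdot|\{y\in W:g(y)=1\}|$.*

*Proof.* Suppose that $x\in W$ satisfies a monomial of $g$. A minimal such monomial is a point below $x$ at which $g=1$. Let $y\subseteq x$ be maximal subject to $g(y)=1$. Then $y\in W$, and $\sum_{y\subseteq z\subseteq x}g(z)=1$ over $GF(2)$.

A monomial $M$ contributes an odd number of times to this sum exactly when $y\cup M=x$. So $x=y\cup M$ for some monomial $M$ of $g$, and the pair $(y,M)$ determines $x$. ∎

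*Proof.* (Lemma 1) Step 2 of **Prune** is the selection problem of Rhys [Rhy70]. Join a source to each monomial by an arc of capacity $3\delta$. Join each monomial to the sample points that satisfy it by arcs of infinite capacity. Join each sample point to a sink by an arc of capacity $1/q$. The monomials on the source side of a minimum cut form an optimal $\mathcal D$.

By Hoeffding's inequality and a union bound, with probability at least $99/100$ we have $|\widetilde\nu-\nu|\le\delta/2$ on all subsets of $\mathcal H$. Assume this. Comparing $\mathcal D$ with the empty set gives
$$\mathrm{dist}(r,h)\le\nu(\mathcal D)\le3\delta S+\delta/2\le4\delta S.$$
Comparing $\mathcal D$ with $\mathcal D\cup\mathcal E$, for any nonempty $\mathcal E\subseteq\mathcal H\setminus\mathcal D$, gives
$$\nu(\mathcal D\cup\mathcal E)-\nu(\mathcal D)\ge3\delta|\mathcal E|-\delta\ge2\delta|\mathcal E|.\tag{10}$$

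Suppose that $\mathrm{dist}(p,h)\le\delta$ and $\mathrm{sp}(p)<\mathrm{sp}(r)$. Let $\mathcal E$ be the nonempty set of monomials that occur in $r$ but not in $p$. Fewer than $|\mathcal E|$ monomials occur in $p$ but not in $r$. So $g=r+p$ contains all of $\mathcal E$ and has fewer than $2|\mathcal E|$ monomials.

Let $W$ be the set of inputs that satisfy no monomial of $\mathcal D$. It is downward closed. On $W$ we have $g=h+p$, so at most a $\delta$ fraction of the cube lies in $W$ and has $g=1$. The left side of (10) is the fraction of the cube that lies in $W$ and satisfies a monomial of $\mathcal E$. By Lemma 7 it is at most $\mathrm{sp}(g)\,\delta<2\delta|\mathcal E|$, contradicting (10). ∎

*Proof.* (Theorem 3) We use the following guarantee, which is established in the completeness proof of [DLM+08, Theorem 6]. On an $S$-sparse $f$ and with distance parameter $\delta$, their algorithm makes $\mathrm{poly}(S,1/\delta)$ queries and takes time $n\cdot\mathrm{poly}(S,1/\delta)$. With probability at least $4/5$, it constructs an $S$-sparse polynomial $h$ on $\mathrm{poly}(S,1/\delta)$ variables that is $\delta$-close to $f$ after a renaming of its variables. We do not need to know the renaming.

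Run this algorithm with $\delta=\epsilon/(9S)$. Compute $r=\textbf{Prune}(h,2\delta)$, and accept if and only if $\mathrm{sp}(r)\le s$. Both steps succeed with probability more than $2/3$; assume that they do.

If $\mathrm{dist}_s(f)\le\delta$, then $h$ is $2\delta$-close to an $s$-sparse polynomial, so we accept by Lemma 1. Conversely, if we accept, then $r$ shows that $\mathrm{dist}_s(f)\le\delta+8S\delta\le\epsilon$. ∎

## E Proof of Theorem 4

Valiant's theorem [Val77] states that, for fixed $C$, a fan-in-two circuit of size $Cn$ and depth $C\log n$ has $O(n/\log\log n)$ wires whose removal leaves depth at most $\frac12\log n$. The resulting link to correlation with polynomials is known; see [Vio09]. We give the short proof of the form that we use.

**Lemma 8.** *For fixed $C$, a function $F$ computed by such a circuit has correlation at least $2^{-o(n)}$ with a polynomial that has $2^{o(n)}$ monomials.*

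*Proof.* Let $k=o(n)$ be the number of removed wires. For $z\in\{0,1\}^k$, feed the constant $z_j$ into the circuit in place of the $j$-th removed wire. Let $g_{z,j}(x)$ be the value then computed at the start of that wire, and let $g_{z,0}(x)$ be the output. Each of these functions depends on at most $\sqrt n$ variables.

For every $x$, exactly one $z$ satisfies $g_{z,j}(x)=z_j$ for all $j\in[k]$, and for this $z$ we have $g_{z,0}(x)=F(x)$. Therefore
$$1=\sum_z\mathbb E_x\Bigl[(-1)^{F+g_{z,0}}\prod_{j=1}^k\frac{1+(-1)^{g_{z,j}+z_j}}2\Bigr]=2^{-k}\sum_z\sum_{I\subseteq[k]}\mathrm{cor}\Bigl(F,\ g_{z,0}+\sum_{j\in I}(g_{z,j}+z_j)\Bigr).$$
One of the $4^k$ correlations is at least $2^{-k}$. Its polynomial has at most $(k+1)2^{\sqrt n}$ monomials. ∎

*Proof.* (Theorem 4) Given a truth table $F$ of length $N=2^n$, compute $f=F^*$. Set
$$\beta=N^{-\gamma/4},\qquad s=\lfloor(1-\beta)N/2\rfloor,\qquad \epsilon=\beta^2/(4n).$$
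For large $n$ we have $N\le3s$, so $f$ is $3s$-sparse. Run the tester on $f$ and return its answer. This takes time $2^{O(n)}$.

By Fact 1, for every $d$ we have $\mathrm{dist}_s(f)\le d/N$ if and only if some $d$-sparse $P$ satisfies $\mathrm{cor}(F,P)\ge\beta$.

Suppose that $F$ has a circuit of size $Cn$ and depth $C\log n$, and that $n$ is large. Lemma 8 gives such a $P$ with $d=N^{\gamma/4}$. Then
$$\mathrm{dist}_s(f)\le N^{\gamma/4-1}\le\frac{N^{\gamma/2-1}}{4n}=\frac\epsilon{N^{1-\gamma}}\le\frac\epsilon{s^{1-\gamma}},$$
so the tester accepts with probability at least $2/3$.

For a uniformly random $F$, a union bound over all $\epsilon N$-sparse polynomials gives
$$\Pr_F[\mathrm{dist}_s(f)\le\epsilon]\le e^{n\epsilon N}e^{-\beta^2N/2}=e^{-\beta^2N/4}=o(1).$$
Whenever $\mathrm{dist}_s(f)>\epsilon$, the tester rejects with probability at least $2/3$. ∎
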